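# Near-Optimal Resource Allocation for Many Classes of Parallelizable Jobs at Any Fixed Load

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared cluster serves many classes of jobs, which differ in size and in how many servers they can use. The allocation policy that minimizes mean response time is known only for special workloads or in scaling limits. This paper gives a polynomial-time approximation scheme for the problem at any fixed load.

Jobs arrive according to a Poisson process and can be preempted and resized at no cost. Sizes are either exponential and unknown, or finitely supported and known or unknown. Each class may scale linearly up to its own threshold or follow its own Amdahl's law. For every fixed $\varepsilon>0$ and every fixed bound $\rho_0<1$ on the load, we compute in polynomial time a policy whose mean response time is within a factor $1+\varepsilon$ of the best online policy. The number of servers, the number of classes and the range of job sizes are unrestricted, and the policy receives no extra resources. The degree of the polynomial depends on $\varepsilon$ and $\rho_0$ and is very large.

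We also remove the bound on the load when the normalized third moment of job size is bounded, in two cases. In the first, the number of servers is bounded. In the second, the classes are exponential with threshold speedups, and at least a fixed fraction of the work is not parallelizable.

## 1 Introduction

### 1.1 Motivation

A scheduler that chooses how many servers each job receives has two competing goals. It should finish small jobs first. It should also save parallelizable work for times when servers would otherwise be idle.

Berg, Harchol-Balter, Moseley, Wang and Whitehouse [4] isolated this conflict using two classes of exponentially distributed jobs. *Elastic* jobs scale linearly to all $k$ servers, and *inelastic* jobs use one server. They proved that strict priority to inelastic jobs is optimal when these jobs are no larger on average. They left open the case of many classes with different levels of parallelizability and different size distributions.

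### 1.2 The Problem

Given a description of a workload, we want to compute a policy whose mean response time is within a factor $1+\varepsilon$ of optimal.

The natural approach is to cap the number of jobs at some $M$ and solve a finite Markov decision process. With $\ell$ classes there can be about $\ell^M$ states, so we need a cap that does not grow with the workload's description. There are two obstacles.

First, job sizes may differ by many orders of magnitude. If hour-long jobs fill the capped system, millisecond jobs may be turned away for a very long time. A real policy must serve these jobs somewhere, so a rare overflow can still be expensive.

Second, non-exponential sizes have to be discretized, which amounts to slightly changing the speed of the servers. We must show that this has a small effect, uniformly over workloads, without knowing what an optimal policy looks like.

### 1.3 Workloads Covered by the Model

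Our jobs pass through observable *phases*, each of deterministic or exponential size. One exponential phase per job gives the models of [3, 4, 5]. One deterministic phase per job gives known sizes. An unknown size with finite support is a chain of deterministic phases, one for each gap between support points. Phases may have different speedups, which captures jobs that alternate between elastic and inelastic work [6]. If every phase is inelastic, we obtain preemptive scheduling in the M/G/$k$ queue.

### 1.4 Why an approximation scheme?

Simple exact answers appear to be exceptional. Priority to inelastic jobs can already be suboptimal with two classes [4]. Even for inelastic jobs of known size, Shortest-Remaining-Processing-Time (SRPT) is not optimal on multiple servers [10]. The general results in the literature are therefore asymptotic, and they do not give near-optimality for, say, eight servers at 70% load. An approximation scheme gives a guarantee for the given system. To our knowledge none was known, even for two servers and inelastic jobs of known size.

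### 1.5 Our Contributions

All results compare against the best online policy in the model of Section 2.

- Our main result, Theorem 10, is a polynomial-time $(1+\varepsilon)$-approximation for every fixed $\varepsilon$ and every fixed load bound $\rho_0<1$. It allows any number of servers and phases. Speedups must have *convex overhead*, which includes all thresholds and all Amdahl's laws.
- The main step, in Section 4.2, resolves both obstacles above. We let the capped system refuse arrivals for a fee. This bounds the cost of taking servers away from it in every state. We can then serve the refused jobs on borrowed servers, and the fees pay for the borrowing.
- For arbitrary concave speedups and every load, Theorem 11 gives the same guarantee against the best policy whose servers are slower by a factor $1-\varepsilon$.
- Theorem 12 gives a $(1+\varepsilon)$-approximation at every load, with no extra speed, when the normalized third moment of job size is bounded. It requires either bounded $k$, or exponential threshold classes with at least a fixed fraction of inelastic work.

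## 2 Our Model

There are $k$ identical servers and $\ell$ phases. Jobs arrive in phase $i$ according to independent Poisson processes of rates $\lambda_i$, and $\lambda=\sum_i\lambda_i$. A visit to phase $i$ requires either exactly $x_i>0$ work or an exponential amount with mean $x_i$. The job then moves to phase $j$ with probability $P_{ij}$ and otherwise departs. All these quantities are independent, and every job visits finitely many phases with probability 1.

Let $\Lambda_i>0$ be the total rate of visits to phase $i$, and let $\Lambda=\sum_i\Lambda_i$. We define
$$b_i=\Lambda_ix_i,\qquad \rho=\frac1k\sum_i b_i,$$
and assume that the *load* $\rho$ is less than 1.

A job in phase $i$ that holds $a\in[0,k]$ servers can be processed at any rate up to $s_i(a)$. Allocations may be fractional and must sum to at most $k$. Each speedup function $s_i$ is concave and nondecreasing, with $s_i(a)=a$ for $a\le1$. Hence
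$$s_i(ta)\ge t\,s_i(a)\qquad(0\le t\le1),\tag{1}$$
and $a/s_i(a)$ is nondecreasing.

We say that $s_i$ has *convex overhead* if $a/s_i(a)$ is convex. A *threshold* speedup $\min(a,c_i)$, with $c_i\in\{1,\dots,k\}$, has convex overhead. So does Amdahl's law, for which $a/s_i(a)=1+f_i(a-1)^+$ with $f_i\in[0,1]$.

A *policy* observes arrivals and phase changes as they occur. It may use the whole past and may randomize. Let $N^\pi(t)$ be the number of jobs under policy $\pi$, starting from an empty system, and let
$$\bar N^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[N^\pi(t)]\,dt,\qquad N^*=\inf_\pi\bar N^\pi .$$
Following Little's Law, the mean response time of $\pi$ is $\bar N^\pi/\lambda$. We call $\pi$ *$(1+\varepsilon)$-optimal* if $\bar N^\pi\le(1+\varepsilon)N^*$. Throughout, $0<\varepsilon\le1/2$.

All input numbers, including $k$, are rationals written in binary. Each $s_i$ is either piecewise linear or an Amdahl's law. To *compute a policy* is to output a rule whose decisions take polynomial time, given access to random clocks.

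We will use processor sharing as a building block. A *station* with $m$ slots of *width* $w$ behaves as follows. When it holds $q$ jobs, each receives $w\min(1,m/q)$ servers and runs at rate $s_i(w)\min(1,m/q)$, which (1) allows. A job's *slot time* is the time it would spend in the station if it always ran at rate $s_i(w)$. The station's *offered load* $y$ is the mean slot time arriving per unit time.

**Fact 1** ([13, Chapter 3], [2]). *Consider an open network of stations with Poisson arrivals, Markov routing and arbitrary service distributions, in which $y<m$ at every station. In steady state the stations are independent. The count $q$ at a station is distributed as in an M/M/$m$ queue with offered load $y$. Given $q$, the classes of the jobs are independent, with probabilities proportional to their offered loads.*

The network regenerates when it empties, so its time averages equal its stationary means. The M/M/$m$ formulas give, for integers $M\ge m$,
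$$\mathbb E[q]\le y+\frac{y}{m-y},\qquad \mathbb E[(q-M)^+]\le\frac{(y/m)^{M-m}}{1-y/m}.\tag{2}$$

## 3 Prior Work

The closest work concerns parallelizable jobs with stochastic arrivals. Optimal policies are known for a single exponential class [3], for the two-class case described above [4], for certain phase structures [6], and for threshold classes that share one exponential distribution [5]. For heterogeneous workloads, [5] proves optimality in certain scaling regimes, and [15] proves it in the mean-field limit. Our Lemma 2 is the fixed-width relaxation used in [15, 16].

For inelastic jobs, index policies come within an additive term of a single pooled server [9, 11, 19, 12]. We use the bound of [12] in Section 5.3. Appendix B uses the work decomposition method of [9, 19] and the conversion from work to job counts in [4].

Truncation is a standard way to approximate countable decision processes [20]. It is applied numerically to parallelizable jobs in [3], with no accuracy guarantee. What is new here is a cap that is independent of the number of classes and the range of sizes. Treating small queues dynamically and large ones statically also underlies the approximation schemes of [1] for matching queues with abandonment. Our discretization is Erlang's method of stages. Exact optimal control of general closed queueing networks is intractable [17].

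In the worst-case setting, no online policy is constant-competitive [14], although extra speed makes a constant ratio possible [8]. For threshold speedups with known sizes and no arrivals, [7] gives a $(3/2+\varepsilon)$-approximation.

## 4 Near-Optimality Results

We develop two policies. Section 4.1 analyzes *Partition*, which works well when the mean number of jobs is large. Section 4.2 analyzes *Gate*, which works well when it is bounded. Both allow arbitrary concave speedups.

### 4.1 Near-optimality when there are many jobs

Suppose that every job in phase $i$ always ran on $a_i$ servers. The mean number of jobs and the mean utilization would be
$$n(a)=\sum_i\frac{b_i}{s_i(a_i)},\qquad v(a)=\frac1k\sum_i\frac{b_ia_i}{s_i(a_i)}.$$

**Lemma 2.** *There is an $a\in[1,k]^\ell$ with $n(a)\le N^*$ and $v(a)\le1$.*

The proof is in Appendix A. For $0<\sigma<1$, define
$$n_\sigma=\min\{n(a):a\in[1,k]^\ell,\ v(a)\le1-\sigma\},$$
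with $n_\sigma=\infty$ if no such $a$ exists.

Let $\gamma=\sigma\varepsilon^2/4$. Partition has stations of widths $w_j=\gamma k(1+\varepsilon)^{-j}$ for $j=0,\dots,J$, where $J$ is the first index with $w_J\le1$. A job entering phase $i$ goes to station $j$ with probability $p_{ij}$. The offered loads are therefore $y_j=\sum_ip_{ij}b_i/s_i(w_j)$. We choose the probabilities by solving the linear program
$$Y=\min\Big\{\sum_jy_j\ :\ \sum_jw_jy_j\le(1-\sigma)k\Big\},\tag{3}$$
and we give station $j$ exactly $\lceil y_j+1/\varepsilon\rceil$ slots. For fixed $\varepsilon$, this takes time polynomial in the lengths of the input and of $\sigma$.

**Theorem 3.** *If $n_\sigma<\infty$, then Partition uses at most $k$ servers, and*
$$\bar N^{\mathrm{Partition}}\le(1+\varepsilon)Y,\qquad Y\le(1+\varepsilon)n_\sigma+1/\gamma .$$

*Proof.* Take $a$ attaining $n_\sigma$, and send phase $i$ to the widest station with $w_j\le a_i$. This is feasible for (3) because $a/s_i(a)$ is nondecreasing. Station 0 has $y_0\le k/w_0=1/\gamma$. Every phase sent elsewhere has $w_j\ge a_i/(1+\varepsilon)$. By (1), these phases contribute at most $(1+\varepsilon)n_\sigma$. This proves the bound on $Y$.

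The number of servers used is at most
$$\sum_jw_jy_j+\frac{1+\varepsilon}{\varepsilon}\sum_jw_j\le(1-\sigma)k+\gamma k\Big(\frac{1+\varepsilon}{\varepsilon}\Big)^2\le k .$$
By (2), station $j$ holds at most $(1+\varepsilon)y_j$ jobs on average. ∎

**Why Partition is not enough.** When $N^*$ is small, the term $1/\gamma$ dominates. A good policy then gives individual jobs large parts of the cluster, and must react to which jobs are present. Lemma 2 ignores this contention, so we also need a better lower bound.

### 4.2 Near-optimality when there are few jobs

For a positive integer $m$, the *pool* is a station with $m$ slots of width $k/m$. If every job were served entirely in the pool, its utilization would be
$$\rho_m=\frac1m\sum_i\frac{b_i}{s_i(k/m)} .$$

**Theorem 4.** *Fix $\varepsilon$, $m$ and $\Delta\in(0,1)$. For workloads with $\rho_m\le1-\Delta$, a $(1+\varepsilon)$-optimal policy can be computed in polynomial time.*

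**Road map.** We define a finite system that holds at most $M$ jobs and can close its gate to arrivals for a fee of $B$ per unit time. Lemma 5 bounds the value of service in this system. Lemma 6 shows that with the low fee $B=M$, the system is essentially no more costly than the real one. Lemma 7 shows that with the high fee $B=2M/\Delta$, it can be implemented in the real one. Lemma 8 finds a bounded $M$ for which even the high-fee system costs little more than $N^*$.

**Parameters.** The following constants depend only on $\varepsilon$, $m$ and $\Delta$:
$$\xi=\frac{\varepsilon^2}{12},\qquad R=\frac2\Delta,\qquad K=m+\frac1\Delta+1,\qquad M_0=m+\Big\lceil\frac1\Delta\ln\frac1{\Delta\xi}\Big\rceil,$$
$$M_1=\big\lceil(M_0+1)(K/\xi)^{2R}\big\rceil,\qquad \frac1\eta=\Big\lceil\frac{5RM_1}{\xi}\Big\rceil .$$
Sending every job to the pool shows, by (2), that $N^*\le K-1$.

The remaining parameters depend on the workload. Let $\tau$ be the largest expected time needed to finish a lone job on $k$ servers, over all starting phases. Set $H=RM_1^2\tau$ and $\alpha=\xi/H$. Choose a positive integer $d$ such that
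$$\Lambda H\zeta\le\xi,\qquad\text{where }\zeta=\eta^{-1}e^{-\eta^2d/4}.\tag{4}$$
The numbers $\Lambda$ and $\tau$ are obtained by solving linear systems, so they have polynomial bit length. We can therefore take $d$ polynomial in the input length.

**The gated system.** Let $1\le M\le M_1$ and $M\le B\le RM$. Replace phase $i$ by $d_i$ *stages* in series, where $d_i=1$ for an exponential phase and $d_i=d$ for a deterministic one. A state $S$ is a multiset of at most $M$ stages, one for each job. The controller makes two decisions.

1. It gives each job a multiple of $\eta k/M_1$ servers, using at most $k$ in total. A job in phase $i$ with $a$ servers leaves its stage at rate $(1+4\eta)\,d_is_i(a)/x_i$.
2. It opens or closes the gate. An open gate admits arrivals, costs $|S|$ per unit time, and is allowed only when $|S|<M$. A closed gate discards arrivals and costs $B$ per unit time.

Let $V(S)$ be the optimal cost, discounted at rate $\alpha$, and let $g(M,B)=\alpha V(\emptyset)$. Write $\mathcal AV(S)$ for the drift of $V$ due to admitted arrivals. Write $\mathcal D_aV(S)$ for its drift due to service under the allocation vector $a$. The Bellman equation is
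$$\alpha V(S)=\min\{|S|+\mathcal AV(S),\ B\}+\min_a\mathcal D_aV(S),\tag{5}$$
where the first option is omitted when $|S|=M$. Its minimizers are optimal among all history-dependent randomized controllers [18].

There are at most $(d\ell+1)^{M_1}$ states, each with a bounded number of actions. Linear programming therefore solves (5) in polynomial time.

**Lemma 5.** *In every state $S$,*
$$V(\emptyset)\le V(S)\le V(\emptyset)+H\qquad\text{and}\qquad -B\le\min_a\mathcal D_aV(S)\le0 .$$

*Proof.* Starting from $\emptyset$, a controller can imitate the optimal controller for $S$ by simulating the missing jobs. Its cost rate is never larger, so $V(\emptyset)\le V(S)$.

Starting from $S$, a controller can close the gate and serve the jobs one at a time on all servers. This empties the system in expected time at most $M\tau$, at expected cost at most $BM\tau\le H$.

Allocating nothing gives zero service drift. Finally, (5) gives $\min_a\mathcal D_aV(S)\ge\alpha V(S)-B\ge-B$. ∎

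Thus suspending a fraction $\phi$ of all service costs at most $\phi B$ per unit time, whatever the sizes of the jobs present. Before using this, we compare the gated system with an arbitrary real policy.

**Lemma 6.** *For every $M\le M_1$, we have $g(M,M)\le N^*+\xi$.*

*Proof.* Fix a policy $\pi$. We construct a process $S(t)$ of *shadows* alongside it, which $\pi$ does not observe. The gate is open exactly when $N^\pi(t)<M$. A job that arrives while the gate is open receives a shadow, which follows the same sequence of phases.

In an exponential phase, the shadow moves when its job does. In a deterministic phase $i$, the shadow advances one stage at each tick of an independent Poisson clock. The clock has rate $(1+\eta)d/x_i$ per unit of work given to the job. At the $d$th tick, the shadow departs or moves to the job's next phase, where it waits for the job to catch up. If the job finishes the phase before the $d$th tick, the shadow is moved with it. We call this a *forced move*.

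A shadow never outlives its job, so $|S(t)|\le\min(N^\pi(t),M)$. With $B=M$, the cost rate of the shadow process is therefore at most $N^\pi(t)$.

We next bound the drift of $V(S(t))$ due to unforced moves. Let $a_j$ be the allocation that $\pi$ gives to the job of shadow $j$. Let $a'_j$ be $(1-\eta)a_j$ rounded up to a multiple of $\eta k/M_1$. There are at most $M_1$ shadows, so $\sum_ja'_j\le k$.

If shadow $j$ is in phase $i$, it makes unforced moves at intensity at most
$$(1+\eta)\,d_is_i(a_j)/x_i\le(1+4\eta)\,d_is_i(a_j')/x_i ,$$
where we used (1) and $(1+4\eta)(1-\eta)\ge1+\eta$. These moves have the routing probabilities of the gated system. Now reset $a_j'$ to zero for each shadow whose move would increase $V$ in expectation. The service drift of the shadows is then at least $\mathcal D_{a'}V(S)$. By (5) and Lemma 5, the cost rate plus the drift due to arrivals and unforced moves is at least $\alpha V(S)\ge g(M,M)$.

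A visit to a deterministic phase causes a forced move only if a Poisson variable of mean $(1+\eta)d$ is less than $d$. By the Chernoff bound, this has probability at most $e^{-\eta^2d/4}\le\zeta$. Jobs arriving by time $T$ make $\Lambda T$ visits in expectation, and each forced move changes $V$ by at most $H$. Dynkin's formula now gives
$$\int_0^T\mathbb E[N^\pi(t)]\,dt\ge g(M,M)\,T-H-\Lambda H\zeta T .$$
Divide by $T$, let $T\to\infty$, and apply (4). ∎

**The Gate policy.** Fix $M\in(M_0,M_1]$ and let $B=RM$. Gate divides the real jobs into *main* jobs and *pool* jobs. Each main job has a shadow. The shadows form a state $S$, and Gate looks up the gate position and allocation $a$ that minimize (5) at $S$.

An arrival becomes a main job if the gate is open. Otherwise it joins the pool and stays there until it departs. When the pool holds $q$ jobs, it uses a fraction $\phi=\min(q,m)/m$ of the servers. Main job $j$ receives $(1-\phi)a_j$ servers. By (1), the following rates are feasible.

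- In an exponential phase $i$, the job runs at rate $(1-\eta)(1-\phi)s_i(a_j)$, and its shadow moves with it.
- In a deterministic phase $i$, the job runs at rate $(1-\phi)s_i(a_j)$ until it finishes the phase. If it has not departed, it then waits for its shadow. The shadow advances at the ticks of a clock of intensity $(1-\eta)(1-\phi)\,d\,s_i(a_j)/x_i$. A tick that would take the shadow out of the phase before the job has finished it is *ignored*.

Here a job never outlives its shadow, so there are at most $|S|$ main jobs.

**Lemma 7.** $\bar N^{\mathrm{Gate}}\le g(M,RM)+4\xi$.

*Proof.* Write $\langle\cdot\rangle$ for the expected time average over $[0,T]$. Let $c(t)$ be the cost rate of the shadow process, and let $p=\langle\mathbf 1\{\text{gate closed}\}\rangle$.

*Main jobs.* Gate does not use a job's next phase until its shadow moves. We may therefore regard the routing decision as being drawn at that moment. Counting ignored ticks, every shadow moves at the same multiple $\theta$ of its rate in the gated system, where
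$$1\ge\theta=\frac{(1-\eta)(1-\phi)}{1+4\eta}\ge1-5\eta-\phi .$$
By (5) and Lemma 5, the cost rate plus the drift of $V$, with ignored ticks counted as moves, equals
$$\alpha V(S)-(1-\theta)\min_a\mathcal D_aV(S)\le g(M,B)+\alpha H+(5\eta+\phi)B .$$

During one visit to a deterministic phase, at most $(Z-d+1)^+$ ticks are ignored, where $Z$ is Poisson with mean $(1-\eta)d$. Since $(1-\eta)e^\eta\le1-\eta^2/2$,
$$\mathbb E[(Z-d+1)^+]\le\eta^{-1}\mathbb E[e^{\eta(Z-d)}]\le\eta^{-1}e^{-\eta^2d/2}\le\zeta .$$
Each ignored tick omits a change in $V$ of magnitude at most $H$. Also $V(S(T))\ge V(\emptyset)$. Dynkin's formula therefore gives
$$\langle c\rangle\le g(M,B)+\alpha H+5\eta B+\Lambda H\zeta+B\langle\phi\rangle\le g(M,B)+3\xi+B\langle\phi\rangle .$$
When the gate is closed, $c=B$ and $|S|\le M$. Hence
$$\langle|S|\rangle\le g(M,B)+3\xi+B\langle\phi\rangle-(B-M)p .\tag{6}$$

*Pool jobs.* The gate position is set before an arrival occurs. Slot time therefore enters the pool at mean rate $m\rho_m$ while the gate is closed. It is served at rate $m\phi$, so
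$$\langle\phi\rangle\le\rho_mp\le(1-\Delta)p .\tag{7}$$
Because $M\ge m$, we also have
$$q\le M\phi+(q-M)^+.\tag{8}$$

To bound the last term, consider a reference pool that receives every arriving job. The per-job rate $\min(1,m/q)$ is nonincreasing in $q$. By induction over arrivals and departures, every job in our pool is also in the reference pool, with at least as much slot time remaining there. This holds on every sample path, however the gate is operated. By (2) and the choice of $M_0$,
$$\limsup_{T\to\infty}\langle(q-M)^+\rangle\le(1-\Delta)^{M-m}/\Delta\le\xi .$$

*Total.* Combining (6), (7) and (8) gives
$$\langle|S|+q\rangle\le g(M,B)+3\xi+\big[(B+M)(1-\Delta)-(B-M)\big]p+\langle(q-M)^+\rangle .$$
The bracket equals $2M-\Delta(B+M)$, which is negative because $\Delta B=2M$. ∎

It remains to bridge the gap between the two fees.

**Lemma 8.** *Some $M\in(M_0,M_1]$ satisfies $g(M,RM)\le N^*+2\xi$.*

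*Proof.* Let $f(M)=g(M,M)$. Fix an optimal controller for this system, started empty, and let
$$p_M=\alpha\int_0^\infty e^{-\alpha t}\,\mathbb P(\text{gate closed at time }t)\,dt .$$
Running this controller with the higher fee shows that
$$g(M,RM)\le f(M)+RMp_M .\tag{9}$$

We claim also that
$$f(M-1)\le f(M)-p_M .\tag{10}$$
To see this, let a system with cap and fee $M-1$ simulate the controller. It opens its gate exactly when the simulated gate is open and the simulated system holds fewer than $M-1$ jobs. Jobs admitted only by the simulation are simulated, and the other jobs receive their simulated allocations. The smaller system holds a subset of the simulated jobs. Its cost rate never exceeds the simulated one, and is lower by 1 whenever the simulated gate is closed. This proves (10).

Let $G(M)=N^*+2\xi-f(M)$. By Lemma 6, $\xi\le G(M)\le K$. If the lemma were false, then (9) and (10) would give, for all $M\in(M_0,M_1]$,
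$$G(M)<RMp_M\le RM\big(G(M-1)-G(M)\big).$$
Thus $G(M)<\frac{RM}{RM+1}G(M-1)\le e^{-1/(2RM)}G(M-1)$. Multiplying these inequalities yields
$$G(M_1)<K\Big(\frac{M_0+1}{M_1+1}\Big)^{1/(2R)}\le\xi ,$$
a contradiction. ∎

*Proof of Theorem 4.* By Lemma 2, $N^*\ge\sum_ib_i/s_i(k)=\rho_1$.

If $\rho_1\le\varepsilon/2$, serve all jobs in a station with one slot of width $k$. By Fact 1, its mean number of jobs is $\rho_1/(1-\rho_1)\le(1+\varepsilon)N^*$.

Otherwise, solve (5) with $B=RM$ for every $M\in(M_0,M_1]$, and run Gate with the $M$ that minimizes $g(M,RM)$. Lemmas 7 and 8 give
$$\bar N^{\mathrm{Gate}}\le N^*+6\xi=N^*+\varepsilon^2/2\le(1+\varepsilon)N^*.\qquad∎$$

## 5 Approximation Scheme Results

### 5.1 Combining Partition and Gate

**Lemma 9.** *Fix $\varepsilon$ and $\sigma$. For workloads with $n_\sigma<\infty$, one can compute in polynomial time a policy $\pi$ with*
$$\bar N^\pi\le(1+\varepsilon)^3\max(N^*,n_\sigma).$$

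*Proof.* Solve (3). If $Y\ge2/(\varepsilon\gamma)$, Theorem 3 gives $(1-\varepsilon/2)Y\le(1+\varepsilon)n_\sigma$. Hence $Y\le(1+\varepsilon)^2n_\sigma$, and Partition meets the bound.

Otherwise, let $m=\lceil4/(\varepsilon\gamma\sigma)\rceil$ and $w=k/m$. For every phase $i$ and station $j$,
$$\frac{w}{s_i(w)}\le\frac{w_j}{s_i(w_j)}+\frac{w}{s_i(w_j)} .$$
The first term on the right suffices when $w\le w_j$, and the second suffices when $w>w_j$. Multiplying by $p_{ij}b_i/k$ and summing gives
$$\rho_m\le1-\sigma+Y/m\le1-\sigma/2 .$$
Theorem 4 now applies with $\Delta=\sigma/2$. ∎

### 5.2 Any Fixed Load

**Theorem 10.** *Fix $\varepsilon$ and $\rho_0<1$. For workloads with load at most $\rho_0$ whose speedups have convex overhead, a $(1+\varepsilon)$-optimal policy can be computed in polynomial time.*

*Proof.* Take $a$ from Lemma 2, and let $a_i'=\max(1,(1-\varepsilon)a_i)$. By (1), $n(a')\le N^*/(1-\varepsilon)$. The function $a/s_i(a)$ is convex and equals 1 on $(0,1]$, so
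$$\frac{a_i'}{s_i(a_i')}\le(1-\varepsilon)\frac{a_i}{s_i(a_i)}+\varepsilon .$$
Therefore $v(a')\le1-\varepsilon(1-\rho)$, and
$$n_\sigma\le N^*/(1-\varepsilon)\qquad\text{for all }\sigma\le\varepsilon(1-\rho).\tag{11}$$
Apply Lemma 9 with $\sigma=\varepsilon(1-\rho_0)$, and rescale $\varepsilon$. ∎

A small advantage in speed can replace both assumptions.

**Theorem 11.** *Fix $\varepsilon$. For any concave speedups and any load $\rho<1$, one can compute in polynomial time a policy $\pi$ with $\bar N^\pi\le(1+\varepsilon)N^*_{\mathrm{slow}}$. Here $N^*_{\mathrm{slow}}$ is the optimum when all processing rates are multiplied by $1-\varepsilon$.*

*Proof.* We may assume that $N^*_{\mathrm{slow}}$ is finite. Slowing the servers is equivalent to dividing each $x_i$ by $1-\varepsilon$. Lemma 2, applied to the slow system, then gives $n_\varepsilon\le N^*_{\mathrm{slow}}$. Also $N^*\le N^*_{\mathrm{slow}}$, since a policy may run jobs slowly. Apply Lemma 9 with $\sigma=\varepsilon$ and accuracy $\varepsilon/7$. ∎

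### 5.3 Loads Close to One

Let $X$ be the total work of a job.

**Theorem 12.** *Fix $\varepsilon$ and $D\ge1$. Consider workloads of any load $\rho<1$ with $\mathbb E[X^3]\le D\,\mathbb E[X]^3$. A $(1+\varepsilon)$-optimal policy can be computed in polynomial time in each of the following cases:*

1. *$k\le D$, with arbitrary concave speedups.*
2. *$k$ is arbitrary, every job has a single exponential phase with a threshold speedup, and inelastic jobs ($c_i=1$) bring at least a fraction $1/D$ of the work.*

The proof uses the following result of Hong and Scully [12], which refines [19]. Suppose that arrivals are Poisson and that each job's observable state evolves as a Markov process during service. The Gittins policy runs the $k$ jobs of least Gittins rank, one per server. Its mean number of jobs is at most
$$N_1+C(k-1)\ln\frac1{1-\rho},\tag{12}$$
where $C$ is an absolute constant and $N_1$ is the optimum for one server of speed $k$.

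In our model, a job's state is its phase and its attained work in that phase. Its rank is the least ratio of expected work to completion probability over all stopping rules. It suffices to stop at phase boundaries, so ranks can be computed by linear programming. Finally, $N_1\le N^*$ because $s_i(a)\le a$.

*Proof of Theorem 12.* Rescale time so that $\mathbb E[X]=1$, and let $\delta=1-\rho$. Let $\delta_0\le1/2$ be a sufficiently small constant depending on $\varepsilon$ and $D$.

Suppose first that $\delta\ge\delta_0$. In case 1, apply Theorem 4 with $m=k$, for which $\rho_m=\rho$. In case 2, apply Theorem 10.

Now suppose that $\delta<\delta_0$. Let $r=\sqrt{D/\delta}$, so that $\mathbb E[X;X>r]\le\delta$. Under any policy, the jobs with $X\le r$ have at least as much remaining work as they would have alone on a server of speed $k$. Each such job holds at most $r$ work. The Pollaczek–Khinchine formula therefore gives
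$$N^*\ge\frac1r\cdot\frac{\rho\,\mathbb E[X^2;X\le r]}{2(1-\rho\,\mathbb E[X;X\le r])}\ge\frac{(1-\delta)^3}{4\delta r}\ge\frac1{32\sqrt{D\delta}} .$$
If $k\le\delta^{-1/3}$, the additive term in (12) is thus at most $\varepsilon N^*$. This settles case 1.

In the rest of case 2, $k>\delta^{-1/3}$ is large. The inelastic jobs alone give $N^*\ge k/(2D)$.

If $\delta\ge k^{-1/2}$, use Partition with $\sigma=\varepsilon\delta$. By (11) and Theorem 3, its mean number of jobs is at most $(1+O(\varepsilon))N^*+O(\sqrt k/\varepsilon^3)$.

If $k^{-3}<\delta<k^{-1/2}$, Lemma 13 in Appendix B gives a policy with at most $N^*/(1-\varepsilon)+\varepsilon k+o(k)$ jobs on average.

Both bounds are $(1+O(D\varepsilon))N^*$ when $\delta_0$ is small. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Conclusion

At any fixed load, the optimal mean response time for jobs with convex overhead can be approximated arbitrarily well in polynomial time, for any number of classes and servers. The main tool is a gate that can be closed for a fee. The fee bounds the value of service in every state, which makes truncation and discretization errors small regardless of the range of job sizes.

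Our bounds do not yield a practical algorithm. The degree of the polynomial in Theorem 10 is bounded only by $\exp(O(z\log z))$, where $z=1/(\varepsilon(1-\rho_0))$. A stronger tail bound on the number of jobs under an optimal policy would reduce the cap $M_1$, and with it this degree. We also do not know whether a single approximation scheme can handle all loads without the extra speed of Theorem 11 or the assumptions of Theorem 12.

## Appendix

## A The Fixed-Width Lower Bound

*Proof of Lemma 2.* Fix $\pi$ with $\bar N^\pi<\infty$. There is a sequence of horizons $T\to\infty$ along which $\mathbb E[N^\pi(T)]/T\to0$. The expected remaining work of each job present is bounded by a constant of the workload. Along this sequence, the mean rate of work done in phase $i$ therefore tends to $b_i$.

Let $\nu_i(T)$ be the expected time-average number of jobs in phase $i$. Let $u_i(T)$ be the expected time-average number of servers they hold. By Jensen's inequality, the mean rate of work in phase $i$ is at most $\nu_i(T)\,s_i(u_i(T)/\nu_i(T))$.

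Pass to a subsequence with limits $\nu_i$ and $u_i$. Then $\nu_i\ge b_i/k>0$, and $a_i=u_i/\nu_i$ satisfies $b_i\le\nu_is_i(a_i)$. Hence $n(a)\le\sum_i\nu_i\le\bar N^\pi$ and $kv(a)\le\sum_iu_i\le k$.

Raising any $a_i<1$ to 1 decreases $n(a)$ and preserves $v(a)$. The lemma follows by letting $\bar N^\pi\to N^*$ and using the compactness of $[1,k]^\ell$. ∎

## B Many Servers at High Load

**Lemma 13.** *In case 2 of Theorem 12, suppose that $k^{-3}<1-\rho<k^{-1/2}$. Then one can compute in polynomial time a policy $\pi$ with $\bar N^\pi\le N^*/(1-\varepsilon)+\varepsilon k+o(k)$. The term $o(k)$ depends only on $k$, $\varepsilon$ and $D$.*

*Proof.* Scale so that $\mathbb E[X]=1$, which gives $\lambda\le k$. Order the classes so that $x_1\le\dots\le x_\ell$. By splitting one class at random if necessary, we may assume that classes $1,\dots,h$ have load exactly $1-L/k$, where $L=\lceil k^{2/3}\rceil$. Call these classes *short* and the others *long*. For large $k$ the short classes have load at least $1/2$, so $x_h\ge1/2$.

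Let $N_j$ be the number of class-$j$ jobs, and define
$$W_i=\sum_{j\le i}x_jN_j,\qquad \delta_i=1-\frac1k\sum_{j\le i}b_j,\qquad Q_i=\frac{\sum_{j\le i}b_jx_j}{k\delta_i},\qquad \omega_i=\frac1{x_i}-\frac1{x_{i+1}},$$
with $1/x_{\ell+1}=0$. The total number of jobs is $\sum_i\omega_iW_i$, and the number of long jobs is $\sum_{i>h}\omega_i(W_i-W_h)$. Note that $\sum_{i>h}\omega_i\le2$. Let
$$N_\infty=\sum_jb_j/c_j,\qquad Q=\sum_{i>h}\omega_iQ_i .$$

*Lower bound.* Fix $i$ and a policy. Let $\widehat W(t)$ be the actual remaining work of classes $1,\dots,i$. By memorylessness, it has the same mean as $W_i(t)$.

Let $Z(t)\le\widehat W(t)$ be the work that would remain if every job ran at its threshold from the moment it arrived. In steady state, $Z$ has mean $z_i=\sum_{j\le i}x_jb_j/c_j$ and variance at most $\lambda\mathbb E[X^3]/3\le kD$. By Chebyshev's inequality, $Z\ge z_i':=(z_i-\sqrt{kD/\varepsilon})^+$ with probability at least $1-\varepsilon$.

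For $y\ge0$, let $U$ be the least $u$ such that these classes bring more than $ku+y$ work during $[t-u,t]$. If $U\le t$, then $\widehat W(t)>Z((t-U)^-)+y$. Given $U$, the arrivals before $t-U$ are still Poisson. Moreover, $\mathbb P(U\le t)\to\mathbb P(W^\circ>y)$, where $W^\circ$ is the stationary workload of these classes on a server of speed $k$. Thus
$$\liminf_{t\to\infty}\mathbb P(\widehat W(t)>z_i'+y)\ge(1-\varepsilon)\,\mathbb P(W^\circ>y).$$
Since $\mathbb E[W^\circ]=Q_i$ and $\widehat W\ge Z$, integrating the tail gives $\liminf_t\mathbb E[W_i(t)]\ge(1-\varepsilon)(z_i'+Q_i)$.

We use this bound for $i>h$, and the bound $z_i$ for $i\le h$. As $\sum_i\omega_iz_i=N_\infty$, we obtain
$$N^*\ge(1-\varepsilon)(N_\infty+Q)-2\sqrt{kD/\varepsilon}.\tag{13}$$

*The policy.* Let $r=\lceil1/\varepsilon\rceil$. Create one station of each width $w=1,\dots,r$, and send short class $j$ to width $\min(c_j,r)$. A station with offered load $y_w$ gets $\lfloor y_w+L/r^2\rfloor$ slots. Since $\sum_wwy_w=k-L$, the stations fit on $k$ servers.

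Let $F$ be the number of servers not currently used by short jobs. These serve long jobs, one server per job, with preemptive priority to lower classes.

By (2), the mean number of short jobs is at most $N_\infty+\varepsilon k+o(k)$. Let $\mu=\sum_{j\le h}x_jb_j/\min(c_j,r)$. Fact 1 also gives $\mu\le\mathbb E[W_h]\le2\mu\le2kD$ in steady state.

Define $\Xi=F+(W_h-\mu)^+/x_h$. We claim that, in steady state and for large $k$,
$$\mathbb E[(\Xi-3L)^+]\le k^{-3}.\tag{14}$$
Compare the short class counts with independent Poisson counts of means $b_j/\min(c_j,r)$. By Fact 1, a configuration in which no station has more jobs than slots is no more likely than under the Poisson law.

On these configurations, $k-F$ and $W_h/x_h$ are linear in the counts, with coefficients at most $r$. Their Poisson means are $k-L$ and $\mu/x_h$. By Bernstein's inequality, a deviation of $L$ has probability $e^{-\Omega(k^{1/3})}$. The probability that a given station is exactly full obeys the same bound. Above that level, its count has a geometric tail with ratio $1-\Omega(k^{-1/3})$. These estimates give (14).

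*Long jobs.* Fix $i>h$, and let $I$ be the fraction of servers not serving classes $1,\dots,i$. Let $u_j$ be the number of servers serving class $j$. The drift of $W_i$ is $k(I-\delta_i)$, and the drift of $W_i^2/2$ is
$$kW_i(I-\delta_i)+\tfrac12\sum_{j\le i}(b_j+u_j)x_j .$$
If $I>0$, every long job of class at most $i$ is in service. In that case,
$$W_i=W_h+\sum_{h<j\le i}u_jx_j\le\mu+x_i\Xi .\tag{15}$$
In particular, $\mathbb E[W_i(T)^2]=O(T)$ for the fixed workload, so $\langle I\rangle\to\delta_i$. We also have $\langle u_j\rangle\le b_j$. The quadratic drift therefore gives
$$\langle W_i\rangle\le Q_i+\langle IW_i\rangle/\delta_i .$$

Recall that $\delta_i>k^{-3}$. The inequality in (15), together with (14), yields
$$\limsup_{T\to\infty}\langle W_i-W_h\rangle\le Q_i+4Lx_i .$$
The equality in (15), together with $\sum_jb_jx_j\le kD$, yields the alternative bound $Q_i+3Dk^4$.

Use the first bound when $x_i\le k^4$ and the second otherwise. We have
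$$\sum_{i>h,\ x_i\le k^4}\omega_ix_i\le1+\ln(2k^4),\qquad \sum_{x_i>k^4}\omega_i\le k^{-4}.$$
The mean number of long jobs is thus at most $Q+O(k^{2/3}\log k)$. Hence $\bar N^\pi\le N_\infty+Q+\varepsilon k+o(k)$, and (13) completes the proof. ∎

## References

[1] A. AmaniHamedani, A. Aouad, and A. Saberi. Adaptive approximation schemes for matching queues. *STOC*, 2025.

[2] A. D. Barbour. Networks of queues and the method of stages. *Advances in Applied Probability*, 8, 1976.

[3] B. Berg, J.-P. Dorsman, and M. Harchol-Balter. Towards optimality in parallel scheduling. *Proc. ACM Meas. Anal. Comput. Syst.*, 1(2), 2018.

[4] B. Berg, M. Harchol-Balter, B. Moseley, W. Wang, and J. Whitehouse. Optimal resource allocation for elastic and inelastic jobs. *SPAA*, 2020. arXiv:2005.09745.

[5] B. Berg, B. Moseley, W. Wang, and M. Harchol-Balter. Asymptotically optimal scheduling of multiple parallelizable job classes. arXiv:2404.00346, 2024.

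[6] B. Berg, J. Whitehouse, B. Moseley, W. Wang, and M. Harchol-Balter. The case for phase-aware scheduling of parallelizable jobs. *Performance Evaluation*, 153, 2022.

[7] C. Damerius, P. Kling, and F. Schneider. Improved scheduling with a shared resource. arXiv:2310.05732, 2023.

[8] J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. *SODA*, 2009.

[9] K. D. Glazebrook and J. Niño-Mora. Parallel scheduling of multiclass M/M/m queues: approximate and heavy-traffic optimization of achievable performance. *Operations Research*, 49(4), 2001.

[10] I. Grosof and D. Hurtado-Lange. Outperforming multiserver SRPT at all loads. arXiv preprint, 2025.

[11] I. Grosof, Z. Scully, and M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation*, 127, 2018.

[12] Y. Hong and Z. Scully. Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. *Performance Evaluation*, 163, 2024.

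[13] F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *Journal of Computer and System Sciences*, 73(6), 2007.

[15] Z. Li, M. Harchol-Balter, and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

[16] Z. Li, C. Zhu, A. Mukhopadhyay, M. Harchol-Balter, and B. Berg. BOA Constrictor: squeezing performance out of GPUs in the cloud via budget-optimal allocation. arXiv:2602.01404, 2026.

[17] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

[18] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[19] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.*, 4(3), 2020.

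[20] L. I. Sennott. *Stochastic Dynamic Programming and the Control of Queueing Systems*. Wiley, 1999.
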